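# Divergence of Consistency Training with Neural Network Approximation: An Exact Condition on the Time Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics of continuous-time consistency training, a stop-gradient method for learning one-step generative models, with a randomly initialized two-layer ReLU network. Updates of this kind are known to converge in function space, and we show that this guarantee fails for neural networks. For wide networks, there is a data distribution on which the Wasserstein error grows exponentially if and only if the effective time weighting increases somewhere. Centered Gaussian data suffice, and the condition holds for every log-normal and logit-normal time sampler. For an explicit subclass of weightings, we also prove that the error tends to infinity at every sufficiently large fixed width. The analysis builds on the max-norm control and stopped drift argument developed for neural temporal difference learning.

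## I. Introduction

Consistency models generate a sample with one network evaluation [2], [3]. The network is trained to be constant along the trajectories of a probability flow. Its regression target depends on the network itself, and no gradient is passed through that target. The update is therefore a semi-gradient step, as in temporal difference (TD) learning [5]. MeanFlow [4] extends it to two time variables.

Continuous-time consistency training is often unstable. The proposed causes include large time derivatives [3], large gradient norms [7], and small batches or poor initialization [6]. Kim et al. [6] report divergence from random initialization and leave global convergence open. On the other hand, recent work proves that the semi-gradient flow converges when the model is an unrestricted function [8], [9]. This leaves a basic question: *does consistency training converge with a neural network, once the network is wide and the step-size is small?* We show that it does not in general, and we identify exactly which time weightings make wide networks exponentially unstable.

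### A. Main Contributions

- **Exact condition for instability:** Let $\omega(t)$ be the sampling density of the noise level $t$ times its loss weight. If $\omega$ increases anywhere, then the error of a wide ReLU network grows exponentially on some centered Gaussian distribution. If $\omega$ is nonincreasing, then it grows at most linearly on every distribution with a finite fourth moment (Theorem 1).

- **Divergence at fixed width:** Under an explicit integral condition on $\omega$, the error on one-dimensional Gaussian data tends to infinity with high probability. This holds at every sufficiently large width, over an infinite horizon, with diminishing step-sizes (Theorem 2).

- **Analytical techniques:** Cayci, Satpathi, He and Srikant [1] proved that projection-free neural TD learning converges by controlling the largest displacement of any neuron up to a stopping time. We show that this max-norm also controls the input derivative of a ReLU network, which enters the consistency update. We then use a stopped drift argument to show that the parameters stay in an expanding cone.

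### B. Comparison with Previous Results

Table I summarizes the comparison. The statistical guarantees in [10], [11] assume that the training problem has been solved accurately. The work [12] addresses finite-sample estimation from the stop-gradient update of MeanFlow, and uses a boundary term of the kind that appears in (5) below.

The closest results are those of Shen et al. [8] and Nath et al. [9], who prove convergence of the population semi-gradient flow in function space. Our theorems do not contradict theirs. A network multiplies the semi-gradient by its tangent kernel, and we show that the product can be unstable.

TD learning can diverge with designed features or a designed nonlinear model [13], [14]. Divergence of deep Q-learning has been related to the tangent kernel in [15], [16], and the homogeneity of ReLU networks is used in [16], [21]. In our setting the architecture and the initialization are standard, and only the data can be chosen. To our knowledge, no earlier theorem shows divergence of consistency training for such a network.

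We borrow two further ideas. Per-neuron control in the neural tangent kernel (NTK) regime [18] was used by Ji and Telgarsky [17] before [1]. The dominance of low-degree terms of a dot-product kernel in high dimension is familiar from [19].

| Paper | Model | Training | Conclusion |
|---|---|---|---|
| [10], [11] | Function class | Assumed accurate | Error bounds |
| [8], [9] | Unrestricted function | Population flow | Convergence |
| [6] | Deep networks | Stationarity analysis, experiments | Instability observed |
| Theorem 1 | Wide ReLU network | Stochastic, logarithmic horizon | Exact condition for exponential growth |
| Theorem 2 | Fixed-width ReLU network | Stochastic, infinite horizon | Error tends to infinity |

*Table I. Results on consistency training and related stop-gradient methods.*

### C. Notation

We write $|\cdot|$ for Euclidean and matrix operator norms, $\mathbb I$ for indicators, and $\mathcal W_2$ for the quadratic Wasserstein distance. Dots and primes on functions of $t$ denote derivatives. The space $\mathcal C$ consists of the continuous, positively 1-homogeneous functions on $\mathbb R^{d+2}$, with norm $\|f\|_\infty=\sup_{|z|=1}|f(z)|$. Operators act on vector-valued functions coordinatewise. Constants $C$ may change between lines and never depend on the width, the step-sizes or the iteration count.

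## II. System Model

Let $X\sim\mu$ be a data point in $\mathbb R^d$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. For $t\in[0,1]$, set
$$X_t=a_tX+b_tZ,\qquad z(t)=(X_t,t,1)\in\mathbb R^{d+2}.$$
A consistency model has the form
$$F(x,t)=s_tx-b_t\,u(x,t,1).$$
We allow both common parameterizations, the linear one [4] and the trigonometric one [3]:
$$(a_t,b_t,s_t)=(1-t,\ t,\ 1)\quad\text{or}\quad\big(\cos\tfrac{\pi t}2,\ \sin\tfrac{\pi t}2,\ \cos\tfrac{\pi t}2\big).$$
In both cases $F(x,0)=x$. Training aims to make $F$ constant along the flow with velocity $\mathbb E[\dot X_t\mid X_t]$, so that $F(Z,1)$ has law $\mu$.

**Assumption 1.** $\mathbb E|X|^4<\infty$.

The time $t$ is drawn from a density $p$ and receives the loss weight $\chi(t)/b_t$.

**Assumption 2.** The function $\chi\ge0$ is bounded, and $q=p\chi$ belongs to $C^1[0,1]$.

The *effective time weighting* is
$$\omega(t)=q(t)/b_t,\qquad t\in(0,1].$$
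The function $b^2\omega'=q'b-qb'$ extends continuously to $[0,1]$.

### A. Neural Network Architecture for the Consistency Model

We use the two-layer network
$$u(z;W)=\frac1{\sqrt m}\sum_{i=1}^m o_i\,\sigma(W_i^\top z),\qquad \sigma(x)=\max\{x,0\},$$
with the convention $\sigma'(x)=\mathbb I\{x\ge0\}$.

**Initialization:** The vectors $o_i\sim\mathrm{Unif}\{-1,1\}^d$ and $W_i(0)\sim\mathcal N(0,I_{d+2})$ are all independent. As in [1], only the hidden layer is trained.

**Function class:** Let $w\sim\mathcal N(0,I_{d+2})$. The NTK is
$$K(z,z')=z^\top z'\,\mathbb P(w^\top z\ge0,\ w^\top z'\ge0)=|z||z'|\,\kappa\Big(\frac{z^\top z'}{|z||z'|}\Big),$$
where $\kappa(\rho)=\rho/4+\rho\arcsin(\rho)/(2\pi)$. The Taylor coefficients of $\kappa$ are nonnegative, sum to $1/2$, and are positive in every even degree $\ge2$.

Let $\mathcal H\subset\mathcal C$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. We have $\|f\|_\infty\le\|f\|$. The sections $K(\cdot,z)$ are Lipschitz and span a dense subspace. Moreover,
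$$f(z)=\mathbb E_w[\mathbb I\{w^\top z\ge0\}\,v(w)^\top z]\quad\Longrightarrow\quad\|f\|^2\le\mathbb E_w|v(w)|^2.\tag{1}$$

## III. Neural Consistency Training Algorithm

Continuous-time consistency training [2], [3] moves the parameters along $-(\chi/b)\,\nabla_WF^\top\frac{d}{dt}F(X_t,t)$. Write $u_k=u(\cdot\,;W(k))$.

**Algorithm 1: Neural Consistency Training.** For $k=0,1,\dots$:

1. Draw independent $X\sim\mu$, $Z\sim\mathcal N(0,I_d)$ and $t\sim p$. Set $z_k=z(t)$.
2. Compute
$$\Delta_k=\chi(t)\Big[\frac d{dt}(s_tX_t)-\dot b_t\,u_k(z_k)-b_t\,\nabla_zu_k(z_k)\,\dot z(t)\Big].$$
3. For every neuron $i$, set
$$W_i(k+1)=W_i(k)+\frac{\alpha_k}{\sqrt m}\,(o_i^\top\Delta_k)\,\mathbb I\{W_i(k)^\top z_k\ge0\}\,z_k.\tag{2}$$

Let $\mu_k$ be the law of the one-step sample $s_1Z-u_k(Z,1,1)$ given the network, and let $\tau_k=\sum_{l<k}\alpha_l$ be the training time. With the linear path and $\chi=1$, Algorithm 1 is MeanFlow with squared loss and target time fixed at zero.

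## IV. Main Results

### A. Instability of Wide Networks

Here the step-size is a constant $\alpha$. We call a sequence of triples $(m,\alpha,T)$ *admissible* if
$$\tau:=\alpha T\to\infty\qquad\text{and}\qquad\tau\le c_0\log\min\{m,1/\alpha\}.$$
The constant $c_0>0$ depends only on $\mu$, the path, $p$ and $\chi$. It is fixed after Proposition 1. Along an admissible sequence, $m\to\infty$ and $\alpha\to0$.

**Theorem 1.** Let Assumption 2 hold.

(a) Suppose $\omega'(t_0)>0$ for some $t_0\in(0,1)$. Then there are an integer $j$ and numbers $\varsigma_1,\dots,\varsigma_j>0$ with the following property. For every sufficiently large $d$ and
$$\mu=\mathcal N\big(0,\operatorname{diag}(\varsigma_1^2,\dots,\varsigma_j^2,1,\dots,1)\big),$$
there is $c>0$ such that, along every admissible sequence,
$$\mathbb P\big(\mathcal W_2(\mu_T,\mu)\ge e^{c\tau}\big)\to1.$$

(b) Suppose $\omega$ is nonincreasing. Then, for every $d$ and every $\mu$ satisfying Assumption 1, the ratio $\mathcal W_2(\mu_T,\mu)/\tau$ is bounded in probability along every admissible sequence.

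Taking $\alpha\le1/m$ in part (a) shows that the error reaches a positive power of the width. The proof is in Section V.

### B. Divergence at Fixed Width

Define
$$\gamma=\frac12\int_0^1\omega'(t)\,a_t^2b_t^2\,dt=-\int_0^1q(t)\,a_t\,(a_tb_t)'\,dt,\tag{3}$$
where the equality is an integration by parts.

**Theorem 2.** Let Assumption 2 hold with $\gamma>0$, and let $d=1$. For every $\delta\in(0,1)$ there are $L,m_0,\bar\alpha,c>0$ such that the following holds for $\mu=\mathcal N(L,1)$. For every width $m\ge m_0$, every nonincreasing sequence of step-sizes in $(0,\bar\alpha]$, and every $T\le\infty$,
$$\mathcal W_2(\mu_k,\mu)\ge e^{c\tau_k}\quad\text{for all finite }k\le T,$$
with probability at least $1-\delta-3\sum_{k<T}e^{-c/\alpha_k}$.

For example, take $\alpha_k=\alpha_0(k+1)^{-r}$ with $0<r\le1$ and $\alpha_0$ small. With probability at least $1-2\delta$, the error never falls below $1$ and tends to infinity. The proof is in Appendix B.

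### C. Remarks

*Common samplers:* Suppose $\log(b_t/a_t)$ is Gaussian, which covers the logit-normal and log-normal samplers. Then $p$ vanishes to all orders at $0$. For any positive $\chi\in C^1[0,1]$ we get $\omega(0+)=0$, so Theorem 1(a) applies for every mean and variance.

Theorem 2 applies to every nondecreasing, nonconstant $\omega$. It also applies to the linear path with $\chi=1$ and $\xi=\log\frac t{1-t}\sim\mathcal N(\mathsf m,\mathsf s^2)$ whenever $\mathsf m>\mathsf s^2/2$. Indeed,
$$\gamma=\mathbb E[(1-t)(2t-1)]=\mathbb E\Big[e^{-\xi/2}\frac{\sinh(\xi/2)}{2\cosh^2(\xi/2)}\Big].$$
The factor $e^{-\xi/2}$ shifts the Gaussian mean to $\mathsf m-\mathsf s^2/2$, and the remaining factor is odd and positive for $\xi>0$.

*Role of the variance:* Proposition 1 uses $\Delta_k$ only through its conditional mean and a bound on its size. For Gaussian data, both are preserved when $\dot X_t$ is replaced by the exact velocity, which is linear in $X_t$. Hence Theorem 1(a) also holds for distillation from a perfect teacher.

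*Relation to TD learning:* An episode runs from high noise to low noise, so every on-policy occupation density is nonincreasing in $t$. A weighting that increases somewhere is off-policy in this sense.

*Scope:* Theorem 1 concerns training times up to a multiple of $\log\min\{m,1/\alpha\}$. It does not exclude a later recovery outside the NTK regime, and its growth rate is of order $d^{1-j}$, which can be very small. Theorem 2 excludes recovery, but for fewer weightings and for uncentered data. Part (b) of Theorem 1 rules out exponential growth and does not assert convergence. We do not treat adaptive optimizers, adaptive loss weights, tangent normalization or two-time samplers.

## V. Analysis of the Neural Consistency Training Algorithm

This section proves Theorem 1. The following objects describe the mean update.

**Definition 1.** For $f_1\in\mathcal C$ and Lipschitz $f\in\mathcal C$, let
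$$\mathcal B(f_1,f)=\mathbb E\int_0^1q(t)\,f_1(z(t))\,\frac d{dt}\big[b_tf(z(t))\big]\,dt,$$
$$\mathcal Af=\mathbb E\int_0^1q(t)\,K(\cdot,z(t))\,\frac d{dt}\big[b_tf(z(t))\big]\,dt\in\mathcal H.$$
Thus $\langle f_1,\mathcal Af\rangle=\mathcal B(f_1,f)$ for $f_1\in\mathcal H$.

**Proof outline:**

1. Max-norm control shows that the network follows a linear recursion driven by $\mathcal A$.
2. For suitable Gaussian data, $\mathcal A$ has an invariant subspace on which it is close to a negative rank-one operator.
3. The random initialization excites the resulting unstable mode, and this mode is visible in the generated samples.

### A. Step 1: Max-norm control of the iterates

**Lemma 1.** For each $\delta\in(0,1)$ there is $\ell=\ell(\delta,d)\ge1$ such that, for every $m$, the following holds on an event $\mathcal E_0$ of the initialization with probability at least $1-\delta$. For all $W$ and all unit vectors $z,z'$, with
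$$\lambda=\ell+\sqrt m\max_i|W_i-W_i(0)|,$$

(i) $|\nabla_zu(z;W)|\le C\lambda$, so $u(\cdot\,;W)$ is $C\lambda$-Lipschitz;

(ii) $\Big|u(z;W)-u_0(z)-\frac1{\sqrt m}\sum_io_i\mathbb I\{W_i(0)^\top z\ge0\}(W_i-W_i(0))^\top z\Big|\le\frac{C\lambda^2}{\sqrt m}$;

(iii) $\Big|\frac{z^\top z'}m\sum_io_io_i^\top\mathbb I\{W_i(0)^\top z\ge0\}\mathbb I\{W_i^\top z'\ge0\}-K(z,z')I_d\Big|\le\frac{C\lambda}{\sqrt m}$.

Here $C$ depends only on $d$.

The proof is in Appendix A. Bounds such as (ii) appear in [1]. Part (i) is where we need the max-norm: a bound on the $\ell_2$ displacement alone would allow about $m^{2/3}$ gates to switch, and the same computation would give only $O(m^{1/6})$. We write $\lambda_k$ for the value of $\lambda$ at $W(k)$.

Part (ii) does not control the derivative of the linearization error. The next lemma makes this unnecessary.

**Lemma 2.** For Lipschitz $f\in\mathcal C$,
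$$\|\mathcal Af\|\le C\|f\|_\infty.\tag{4}$$
Hence $\mathcal A$ extends to a bounded map $\mathcal C\to\mathcal H$, and it is bounded on $\mathcal H$. With $H_f(t)=\mathbb Ef(z(t))^2$, we also have
$$\mathcal B(f,f)=\tfrac12\mathcal I(H_f),\qquad\mathcal I(H):=q(1)H(1)-\int_0^1b_t^2\,\omega'(t)H(t)\,dt.\tag{5}$$

*Proof.* The function $\mathcal Af$ has the form (1) with
$$v(w)=\mathbb E\int_0^1\mathbb I\{w^\top z(t)\ge0\}\,q(t)z(t)\,\frac d{dt}\big[b_tf(z(t))\big]\,dt.$$
The map $t\mapsto w^\top z(t)$ is either affine or has a second derivative with at most one zero in $[0,1]$. It is therefore nonnegative on a union of at most three intervals. Integrate by parts on each of them. With $\Xi=1+|X|+|Z|$ we have $|z(t)|+|\dot z(t)|\le C\Xi$, so $|v(w)|\le C\,\mathbb E[\Xi^2]\,\|f\|_\infty$. This proves (4).

For (5), write $\mathcal B(f,f)=\int_0^1q\,(b'H_f+\frac12bH_f')\,dt$, and integrate the second term by parts using $b_0=0$ and $b_1=1$. ∎

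Define
$$g_\mu=\mathbb E\int_0^1q(t)K(\cdot,z(t))\frac d{dt}(s_tX_t)\,dt,\qquad g=g_\mu-\mathcal Au_0,\qquad\bar h_T=\alpha\sum_{l<T}(I-\alpha\mathcal A)^lg.$$
The term $\mathcal Au_0$ is $m^{-1/2}$ times a sum of $m$ independent centered elements of $\mathcal H^d$. By (4), $\mathbb E\|g\|^2\le C$.

**Proposition 1.** Under Assumptions 1 and 2, there is $C_0$, independent of $\delta$, such that for every constant step-size $\alpha\le1$,
$$\mathbb E\big[\|u_T-u_0-\bar h_T\|_\infty\,\mathbb I_{\mathcal E_0}\big]\le C_0\,\ell^2e^{C_0\tau}\big(m^{-1/2}+\alpha^{1/2}\big).$$

*Proof.* Condition on an initialization in $\mathcal E_0$. By (2),
$$\lambda_k\le S_k:=\ell+\alpha\sqrt d\sum_{l<k}|\Delta_l||z_l|.$$
Lemma 1(i) gives $|\Delta_k||z_k|\le C\lambda_k\Xi_k^2$, where $\Xi_k$ is the value of $\Xi$ for the $k$th sample. Thus $S_{k+1}\le(1+C\alpha\Xi_k^2)S_k$, and Assumption 1 yields
$$\mathbb ES_k^2\le\ell^2e^{C\alpha k}.\tag{6}$$

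Let $h_k=\alpha\sum_{l<k}\Delta_lK(\cdot,z_l)$ and $e_k=u_k-u_0-h_k$. Substitute the sum of the updates (2) into Lemma 1(ii), and apply Lemma 1(iii) to each summand. This gives
$$\|e_k\|_\infty\le\frac C{\sqrt m}\Big(\lambda_k^2+\alpha\sum_{l<k}\lambda_l|\Delta_l||z_l|\Big)\le\frac{CS_k^2}{\sqrt m}.\tag{7}$$

Given the past, the mean of $\Delta_kK(\cdot,z_k)$ is $g_\mu-\mathcal Au_k$. Therefore
$$h_{k+1}=(I-\alpha\mathcal A)h_k+\alpha g-\alpha\mathcal Ae_k+\alpha M_k,$$
where the $M_k$ are martingale differences in $\mathcal H^d$ with $\mathbb E\|M_k\|^2\le C\,\mathbb ES_k^2$. Solving this recursion,
$$h_T-\bar h_T=\alpha\sum_{k<T}(I-\alpha\mathcal A)^{T-1-k}(M_k-\mathcal Ae_k).$$
The powers of $I-\alpha\mathcal A$ have norm at most $e^{C\tau}$. The martingale terms are orthogonal, so their sum has second moment at most $C\alpha^2T\ell^2e^{C\tau}$. By (4), (6) and (7), the remaining sum has expected norm at most $C\tau\ell^2e^{C\tau}/\sqrt m$. The claim follows after adding $e_T$ and using $\tau\le e^\tau$. ∎

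We fix $c_0=1/(4C_0)$. Since $\delta$ is arbitrary, along every admissible sequence
$$\|u_T-u_0-\bar h_T\|_\infty\to0\quad\text{in probability}.\tag{8}$$
By Lemma 1(i), $\|u_0\|_\infty$ is bounded in probability.

### B. Step 2: An unstable mode

Assume $\omega'(t_0)>0$. The function $\vartheta_t=b_t^2/(a_t^2+b_t^2)$ increases strictly from $0$ to $1$. Define
$$H_*(t)=(a_t^2+b_t^2)\prod_{i=1}^j\big(\varsigma_i^2(1-\vartheta_t)+\vartheta_t\big).$$

**Claim 1.** There are an even $j\ge2$ and $\varsigma_1,\dots,\varsigma_j>0$ with $\mathcal I(H_*)<0$.

*Proof.* After moving $t_0$ slightly, we may assume that $r=\vartheta_{t_0}$ is rational. The function $\vartheta_t^r(1-\vartheta_t)^{1-r}$ has its unique maximum at $t_0$, so its normalized powers concentrate there. Hence, for a large even $j$ with $jr$ an integer,
$$H(t)=(a_t^2+b_t^2)\,\vartheta_t^{jr}(1-\vartheta_t)^{j(1-r)}$$
satisfies $H(1)=0$ and $\int b^2\omega'H\,dt>0$. Thus $\mathcal I(H)<0$.

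Take $jr$ of the variances $\varsigma_i^2$ equal to $\varepsilon$ and the others equal to $1/\varepsilon$. Then $\varepsilon^{j(1-r)}H_*\to H$ uniformly as $\varepsilon\to0$, so a small $\varepsilon$ works. ∎

Fix these parameters, and let $\mu$ be as in Theorem 1(a). In this step, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$.

Changing the sign of any of the first $j$ coordinates $x_1,\dots,x_j$ of $z$ preserves $K$ and the law of the path $z(\cdot)$. So $\mathcal A$ commutes with the orthogonal projection $\Pi$ onto the subspace $\mathcal H_{\rm odd}$ of functions that are odd in each of these coordinates. Let $K_{\rm odd}$ be the reproducing kernel of this subspace, and set
$$\psi(z)=\sqrt{\kappa^{(j)}(0)}\;\frac{x_1\cdots x_j}{|z|^{j-1}},\qquad N(f)^2=\mathbb E\int_0^1\Big[f(z(t))^2+\Big(\frac d{dt}f(z(t))\Big)^2\Big]dt.$$
Since $j$ is even, $\kappa^{(j)}(0)>0$. The next lemma, proved in Appendix A, says that $\psi$ dominates $\mathcal H_{\rm odd}$ along the path.

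**Lemma 3.** We have $\psi\in\mathcal H_{\rm odd}$, $\|\psi\|\le1$ and $N(\psi)^2=O(d^{1-j})$. Moreover, $d^{j-1}H_\psi\to\kappa^{(j)}(0)H_*$ pointwise and boundedly. For every $f$ in the span of the sections of $K_{\rm odd}$,
$$N\big(f-\langle f,\psi\rangle\psi\big)^2\le O(d^{1/2-j})\,\|f\|^2.$$

We observe the generator through the functional
$$\Gamma(f)=\mathbb E\big[\psi(Z,1,1)\,f(Z,1,1)\big].$$
It is continuous on $\mathcal C$, and $\Gamma=\Gamma\Pi$ on $\mathcal H$ by symmetry.

**Proposition 2.** For every sufficiently large $d$, there are $\zeta>0$ and a bounded operator $\mathsf P$ on $\mathcal H$ such that $\mathsf P\mathcal A=-\zeta\mathsf P$ on $\mathcal H$ and $\Gamma(\mathsf P\psi)\ne0$. Moreover, for all $f\in\mathcal H$, $l\ge0$ and $\alpha>0$,
$$\big|\Gamma\big((I-\alpha\mathcal A)^lf\big)-(1+\alpha\zeta)^l\,\Gamma(\mathsf Pf)\big|\le Ce^{\zeta\alpha l/4}\|f\|.\tag{9}$$

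*Proof.* Let $\zeta_0=-\mathcal B(\psi,\psi)$. By (5), Claim 1 and Lemma 3, $d^{j-1}\zeta_0$ has a positive limit.

We have $|\mathcal B(f_1,f)|\le O(1)N(f_1)N(f)$. Apply Lemma 3 to both arguments and extend by density. For $f_1,f\in\mathcal H_{\rm odd}$, this gives
$$\big|\langle f_1,\mathcal Af\rangle+\zeta_0\langle f_1,\psi\rangle\langle f,\psi\rangle\big|\le o(\zeta_0)\|f_1\|\|f\|.$$
The choice $f_1=f=\psi$ shows that $1-\|\psi\|^4=o(1)$. Consequently $\mathsf M=-\mathcal A\Pi/\zeta_0$ satisfies $\|\mathsf M-\mathsf P_0\|=o(1)$, where $\mathsf P_0$ is the orthogonal projection onto the span of $\psi$.

The resolvent of $\mathsf P_0$ has norm $2$ on the circle of radius $1/2$ about $1$. By a Neumann series, the Riesz projection $\mathsf P$ of $\mathsf M$ for this circle satisfies $\|\mathsf P-\mathsf P_0\|=o(1)$. It is therefore of rank one. It is also real, and $\mathsf M\mathsf P=\mathsf P\mathsf M=(\zeta/\zeta_0)\mathsf P$ for a real number $\zeta=(1+o(1))\zeta_0$.

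Since $\mathsf M=\mathsf M\Pi=\Pi\mathsf M$, we have $\mathsf P\Pi=\Pi\mathsf P=\mathsf P$, and hence $\mathcal A\mathsf P=\mathsf P\mathcal A=-\zeta\mathsf P$. The operator $\mathsf N=\mathcal A\Pi+\zeta\mathsf P$ has norm $o(\zeta_0)$, which is at most $\zeta/4$ for large $d$. Now (9) follows from
$$(I-\alpha\mathcal A)^l\Pi=(1+\alpha\zeta)^l\mathsf P+(I-\alpha\mathsf N)^l(\Pi-\mathsf P).$$

Finally, $H_f(1)\le2N(f)^2$ for Lipschitz $f$. Lemma 3 and density then give $|\Gamma(f)|\le O(d^{1-j})\|f\|$ on $\mathcal H$. Since $H_*(1)=1$, we have $d^{j-1}\Gamma(\psi)\to\kappa^{(j)}(0)>0$. As $\|\mathsf P\psi-\psi\|=o(1)$, we conclude that $\Gamma(\mathsf P\psi)>0$ for large $d$. ∎

### C. Step 3: Growth of the error

*Proof of Theorem 1(a).* Fix $d$ as in Proposition 2. A superscript $1$ denotes the first output coordinate.

We first show that the initialization excites the unstable mode. The functional $\Lambda=\Gamma\mathsf P\mathcal A$ is continuous on $\mathcal C$ by (4), and $\Lambda(\psi)=-\zeta\Gamma(\mathsf P\psi)\ne0$. Let $Y(w)=\Lambda(\sigma(w^\top\cdot))$, so that $|Y(w)|\le C|w|$. Gaussian integration by parts in $w_1,\dots,w_j$ gives
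$$\mathbb E_w\big[w_1\cdots w_j\,\sigma(w^\top z)\big]=\varphi^{(j-2)}(0)\,\frac{x_1\cdots x_j}{|z|^{j-1}},$$
where $\varphi$ is the standard normal density. The coefficient is nonzero because $j$ is even. Applying $\Lambda$ to both sides shows that $\mathbb E[w_1\cdots w_jY(w)]\ne0$. Thus $0<\mathbb EY(w)^2<\infty$. By the central limit theorem,
$$\Gamma(\mathsf Pg^1)=\Gamma(\mathsf Pg_\mu^1)-\frac1{\sqrt m}\sum_{i=1}^mo_i^1\,Y(W_i(0))$$
converges in law to a nondegenerate Gaussian. In particular, its reciprocal is bounded in probability.

Summing (9) over $l<T$ gives
$$|\Gamma(\bar h_T^1)|\ge\frac{(1+\alpha\zeta)^T-1}{\zeta}\,|\Gamma(\mathsf Pg^1)|-C\tau e^{\zeta\tau/4}\|g\|.$$
Along an admissible sequence, eventually $(1+\alpha\zeta)^T\ge e^{3\zeta\tau/4}$. Together with (8), this shows that $e^{-\zeta\tau/2}|\Gamma(u_T^1)|\to\infty$ in probability. By the triangle and Cauchy–Schwarz inequalities,
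$$\mathcal W_2(\mu_T,\mu)\ge\big(\mathbb E_Z|u_T(Z,1,1)|^2\big)^{1/2}-C\ge|\Gamma(u_T^1)|/C-C.$$
This proves part (a) with $c=\zeta/2$. ∎

*Proof of Theorem 1(b).* If $\omega'\le0$, then (5) and density give $\langle f,\mathcal Af\rangle\ge0$ on $\mathcal H$. Hence $\|I-\alpha\mathcal A\|^2\le1+C\alpha^2$, and $\|\bar h_T\|\le\tau e^{C\alpha\tau}\|g\|$. Along an admissible sequence, $\alpha\tau\to0$. The result follows from (8) and $\mathcal W_2(\mu_T,\mu)\le C(1+\|u_T\|_\infty)$. ∎

## VI. Conclusion

Convergence of consistency training in function space does not carry over to neural networks. For wide two-layer ReLU networks, exponential growth of the error is possible exactly when the effective time weighting increases somewhere, as it does for all log-normal and logit-normal samplers. Under the integral condition $\gamma>0$, divergence persists for all time at a fixed width. It remains open whether every weighting that increases somewhere admits such persistent divergence, and what the exact condition is for two-time samplers and deeper networks.

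## Appendix A: Proofs of Section V

### A. Proof of Lemma 1

We use the following maximal inequality [20, Theorems 2.6.7 and 2.14.1]. Let $\xi_1,\dots,\xi_m$ be i.i.d., let $G$ be square integrable, and let $\mathcal D$ be a suitably measurable VC class of sets. Then
$$\mathbb E\sup_{D\in\mathcal D}\Big|\frac1{\sqrt m}\sum_i\big((G\mathbb I_D)(\xi_i)-\mathbb E[G\mathbb I_D]\big)\Big|\le C\|G\|_{L^2},$$
where $C$ depends only on the VC dimension.

Take $\xi_i=(o_i,W_i(0))$, and let $\mathcal D$ consist of the intersections of two affine half-spaces in the variable $w$. For unit $z$ and $x\ge0$, we have $\mathbb E[(1+|w|)\mathbb I\{|w^\top z|\le x\}]\le Cx$. By Markov's inequality, there is $\ell\ge1$ such that, with probability at least $1-\delta$, for all unit $z,z'$ and all $x\ge0$,
$$\frac1{\sqrt m}\sum_i(1+|W_i(0)|)\,\mathbb I\Big\{|W_i(0)^\top z|\le\frac x{\sqrt m}\Big\}\le Cx+\ell,\qquad|\nabla_zu_0(z)|\le\ell,$$
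and the left side of (iii) at $W=W(0)$ is at most $\ell/\sqrt m$. Call this event $\mathcal E_0$.

Let $\mathcal S_z$ be the set of neurons whose gate at $z$ differs between $W$ and $W(0)$. For $i\in\mathcal S_z$, both $|W_i(0)^\top z|$ and $|W_i^\top z|$ are at most $\lambda/\sqrt m$. Hence
$$\sum_{i\in\mathcal S_z}(1+|W_i(0)|)\le C\lambda\sqrt m.$$
Part (i) follows from
$$|\nabla_zu(z;W)-\nabla_zu_0(z)|\le\sqrt{\frac dm}\Big(\sum_{i\in\mathcal S_z}|W_i(0)|+\sum_i|W_i-W_i(0)|\Big)\le C\lambda.$$
The left side of (ii) is at most $\sqrt{d/m}\sum_{i\in\mathcal S_z}|W_i^\top z|\le C\lambda^2/\sqrt m$. In (iii), replacing $W$ by $W(0)$ changes the average by at most $d|\mathcal S_{z'}|/m\le C\lambda/\sqrt m$. ∎

### B. Proof of Lemma 3

**Decomposition of the kernel.** For $\epsilon\in[-1,1]^j$, let $D_\epsilon$ multiply the first $j$ coordinates by $\epsilon_1,\dots,\epsilon_j$. Set
$$\rho_\epsilon=\frac{z^\top D_\epsilon z'}{|z||z'|},\qquad\phi(z)=\frac{x_1\cdots x_j}{|z|^{j-1}}.$$
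Then
$$K_{\rm odd}(z,z')=\frac{|z||z'|}{2^j}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,\kappa(\rho_\epsilon).$$
Expand $\kappa$ in its Taylor series. Each term is the odd part of a sign-invariant positive semidefinite kernel, so it is positive semidefinite. The terms of degree below $j$ vanish, and the term of degree $j$ is $\psi(z)\psi(z')$. Thus
$$K_1(z,z')=K_{\rm odd}(z,z')-\psi(z)\psi(z')$$
is positive semidefinite. This implies $\psi\in\mathcal H_{\rm odd}$ and $\|\psi\|\le1$.

If $f=\sum_i\beta_iK_{\rm odd}(\cdot,y_i)$, then
$$\tilde f:=f-\langle f,\psi\rangle\psi=\sum_i\beta_iK_1(\cdot,y_i).$$
The norm of $\tilde f$ in the Hilbert space of $K_1$ is therefore at most $\|f\|$.

Whenever $\max_\epsilon|\rho_\epsilon|<1$, the fundamental theorem of calculus in each $\epsilon_i$ gives
$$K_1(z,z')=\frac{\phi(z)\phi(z')}{2^j}\int_{[-1,1]^j}G(\rho_\epsilon)\,d\epsilon,\qquad G=\kappa^{(j)}-\kappa^{(j)}(0).\tag{10}$$
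Since $\kappa$ is analytic and bounded in the unit disc, Cauchy's estimates give
$$|G(\rho)|\le\frac{C|\rho|}{(1-|\rho|)^{j+2}},\qquad|G'(\rho)|+|G''(\rho)|\le\frac C{(1-|\rho|)^{j+2}},\tag{11}$$
with $C$ depending only on $j$.

**Moment bounds.** Let $z=z(t)$ and $z'=\tilde z(t')$ lie on two independent paths. For $d\ge j+4$, their four Gaussian endpoints, restricted to coordinates $j+1,\dots,d$, are almost surely linearly independent. Hence $|\rho_\epsilon|<1$ for all $t,t',\epsilon$, and (10) is smooth in $(t,t')$.

The following bounds hold in $L^n$ for each fixed $n<\infty$, uniformly in $t,t',\epsilon$, as $d\to\infty$.

1. The coordinates of $z$ and $\dot z$ are $O(1)$, and $|z|,|\dot z|=O(d^{1/2})$. Since $a_t^2+b_t^2\ge1/2$, the variable $2|z|^2$ dominates a chi-square variable with $d-j$ degrees of freedom. Thus $1/|z|=O(d^{-1/2})$. By Hölder's inequality, $\phi(z)$ and its time derivative are $O(d^{(1-j)/2})$.

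2. The product of $z$ or $\dot z$ with $D_\epsilon z'$ or $D_\epsilon\dot z'$ is a sum of $d$ independent centered terms with bounded moments, plus a bounded term. It is therefore $O(d^{1/2})$. So $\rho_\epsilon$, $\partial_t\rho_\epsilon$, $\partial_{t'}\rho_\epsilon$ and $\partial_t\partial_{t'}\rho_\epsilon$ are $O(d^{-1/2})$.

3. The quantity $(1-\rho_\epsilon^2)|z|^2$ is at least the squared distance from $z$ to the line through $D_\epsilon z'$. Given $z'$, project $z$ onto the vectors supported on coordinates $j+1,\dots,d$ and orthogonal to that line. This shows that twice the squared distance dominates a chi-square variable with $d-j-1$ degrees of freedom. Hence $1/(1-|\rho_\epsilon|)=O(1)$.

Item 1 gives $N(\psi)^2=O(d^{1-j})$. It also gives the uniform integrability needed to deduce, from $|z|^2/d\to a_t^2+b_t^2$, that
$$d^{j-1}\,\mathbb E\phi(z)^2\to(a_t^2+b_t^2)^{1-j}\prod_{i\le j}(a_t^2\varsigma_i^2+b_t^2)=H_*(t),$$
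with a bound that is uniform in $t$.

Each term of (10), and of its mixed time derivative, contains either $G(\rho_\epsilon)$ or a derivative of $\rho_\epsilon$. Items 1–3, (11) and Hölder's inequality therefore give, uniformly in $t,t'$,
$$\|K_1(z,z')\|_{L^2}+\|\partial_t\partial_{t'}K_1(z,z')\|_{L^2}=O(d^{1/2-j}).\tag{12}$$

**Conclusion.** Let $\Theta$ be a square-integrable random element of a Hilbert space, with independent copy $\Theta'$. The operator norm of $\mathbb E[\Theta\otimes\Theta]$ is at most its Hilbert–Schmidt norm, so for every unit vector $y$,
$$\mathbb E\langle y,\Theta\rangle^2\le\big(\mathbb E\langle\Theta,\Theta'\rangle^2\big)^{1/2}.$$
Apply this in the Hilbert space of $K_1$, with $t$ uniform on $[0,1]$, to the two choices
$$\Theta=K_1(\cdot,z(t)),\qquad\Theta=\frac{K_1(\cdot,z(t+h))-K_1(\cdot,z(t))}h\,\mathbb I\{t\le1-h\}.$$
For the second choice, $\langle\Theta,\Theta'\rangle$ is zero or an average of $\partial_t\partial_{t'}K_1$ over a square of side $h$. By Jensen's inequality, (12) bounds its $L^2$ norm uniformly in $h$. Since $\tilde f$ is Lipschitz, Fatou's lemma as $h\to0$ yields $N(\tilde f)^2\le O(d^{1/2-j})\|f\|^2$. ∎

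## Appendix B: Proof of Theorem 2

We follow the stopping-time scheme of [1]: we stop when the desired bounds on the neurons first fail, bound the drift before that time, and use martingale concentration to show that the time is not reached.

We choose a small $\theta\in(0,1/2)$ first, then $L\ge1$, and then $m_0$ and $\bar\alpha\le\theta/L^2$. Constants $C$ may depend on $\delta$, but not on $\theta$ or $L$.

### A. Reduction to a scalar drift

Let $\mathbf e=(1,0,0)$, and let $w^\perp$ be the component of $w$ orthogonal to $\mathbf e$. Work on the event $\mathcal E_0$ of Lemma 1, taken with failure probability $\delta/2$. Set
$$y_k=u_k(\mathbf e),\qquad U_i(k)=\sqrt m\,(W_i(k)-W_i(0)),\qquad\eta_k=L^2\alpha_k\le\theta.$$

In this appendix, put $\Xi=1+|X-L|+|Z|$ and $\varrho=\min\{1,\Xi/(La_t)\}$, so that $\varrho\ge1/L$. We have $z(t)=La_t\mathbf e+\xi$ with $|\xi|+|\dot\xi|\le C\Xi$. Lemma 1(i), homogeneity and Euler's identity $\nabla_zu_k(z)z=u_k(z)$ give
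$$|u_k(z)-La_ty_k|\le C\lambda_k\Xi,\qquad|\nabla_zu_k(z)\mathbf e-y_k|\le C\lambda_k\varrho.$$
Consequently,
$$\Big|L^{-2}\Delta_kz_k-\chi(t)\,a_t\big[(s_ta_t)'-(a_tb_t)'y_k\big]\mathbf e\Big|\le C\lambda_k\Xi^2\varrho.$$

Let $A_k=-\chi(t)a_t(a_tb_t)'$, which has mean $\gamma$ by (3), and let
$$v_k=y_k+\gamma^{-1}\,\mathbb E[\chi(t)a_t(s_ta_t)'].$$
The coefficient of $\mathbf e$ above equals $A_kv_k+B_k$, where the pairs $(A_k,B_k)$ are bounded and i.i.d., and $\mathbb EB_k=0$. Also $|v_k|\le C\lambda_k$.

If $|\xi|\le\theta La_t/2$ and $|w^\top\mathbf e|>\theta|w^\perp|$, then $w^\top z$ has the sign of $w^\top\mathbf e$. For the $k$th sample, define
$$R_k=\Xi^2\big(\varrho+\mathbb I\{|\xi|>\theta La_t/2\}\big).$$
The update (2) can then be written as
$$U_i(k+1)-U_i(k)=\eta_k\,o_iJ_{ik}(A_kv_k+B_k)\,\mathbf e+\eta_kE_{ik},\qquad|E_{ik}|\le C\lambda_kR_k.\tag{13}$$
Here $J_{ik}\in\{0,1\}$, and
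$$J_{ik}=\mathbb I\{W_i(k)^\top\mathbf e>0\}\quad\text{whenever}\quad|W_i(k)^\top\mathbf e|>\theta|W_i(k)^\perp|.\tag{14}$$
Since $R_k\le2\Xi^2$, dominated convergence allows us to choose $L$ so that $\mathbb ER_k\le\theta/2$.

By the central limit theorem, $y_0$ is asymptotically $\mathcal N(0,1/2)$. So there is $v_->0$, independent of $\theta$ and $L$, such that $|v_0|\ge v_-$ with probability at least $1-\delta/4$ for large $m$. Changing the signs of all $o_i$, $u_k$, $v_k$ and $B_k$ preserves (13), so we may assume $v_0\ge v_-$.

Call neuron $i$ *good* if $o_i=1$ and $|W_i(0)-2\mathbf e|\le1$. Call it *regular* if $|W_i(0)^\top\mathbf e|\ge2\theta|W_i(0)|$. A neuron is irregular with probability $2\theta$. For large $m$, with probability at least $1-\delta/4$, at most $3\theta m$ neurons are irregular and at least $p_0m$ are good under either sign convention. Here $p_0>0$ is an absolute constant. We condition on such an initialization.

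### B. The stopping time is not reached

Let $\bar A$ and $\bar B$ bound $|A_k|$ and $|B_k|$. Define
$$Q_k=1+\gamma\sum_{l<k}\eta_lv_l,\qquad c_1=\tfrac12\min\{v_-,p_0\},\qquad C_1=\ell+1+\frac{\bar A+\bar B/c_1}\gamma.$$
Let $k_1$ be the first time at which one of the following fails:
$$v_k\ge c_1Q_k,\qquad\lambda_k\le C_1Q_k,\qquad W_i(k)^\top\mathbf e>\theta|W_i(k)^\perp|\ \text{ for all good }i.\tag{15}$$
All three hold at $k=0$. Up to time $k_1$, the sequence $Q_k$ increases and satisfies
$$\sum_{l<k}\eta_lQ_l\le\frac{Q_k}{\gamma c_1},\qquad Q_k\ge\prod_{l<k}(1+\gamma c_1\eta_l).\tag{16}$$

**Concentration.** Let $D_k=((A_k-\gamma)v_k+B_k)/Q_k$ for $k<k_1$, and $D_k=0$ otherwise. These are martingale differences bounded by $C$.

Let $V_k$ denote any one of the sequences $D_k$, $-D_k$ and $R_k$. Each has conditional mean at most $\theta/2$ and a uniformly bounded conditional exponential moment. So there is $\beta_0>0$ such that $\mathbb E[e^{\beta(V_k-\theta)}\mid\text{past}]\le1$ for all $\beta\in[0,\beta_0]$. Since the step-sizes are nonincreasing,
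$$\exp\Big(\frac{\beta_0}{\eta_n}\sum_{n\le l<k}\eta_l(V_l-\theta)\Big),\qquad k\ge n,$$
is a supermartingale for each $n$. Apply the maximal inequality and a union bound over $n<T$. With probability at least $1-3\sum_{n<T}e^{-\beta_0\theta/\eta_n}$, all three sequences satisfy
$$\sum_{n\le l<k}\eta_lV_l\le\theta\Big(1+\sum_{n\le l<k}\eta_l\Big)\qquad\text{for all }n<k\le T.\tag{17}$$

Assume (17), and fix a finite $k\le\min\{k_1,T\}$. Multiply (17) by $Q_n-Q_{n-1}\ge0$, with $Q_{-1}=0$, and sum over $n<k$. By (16),
$$\sum_{l<k}\eta_lQ_lV_l\le\theta\Big(Q_k+\sum_{l<k}\eta_lQ_l\Big)\le C\theta Q_k.$$
Let $P_n=\sum_{l<n}\eta_l(A_lv_l+B_l)$. The last bound applies at every time up to $k$, and $\eta_l\le\theta$. Hence, for a suitable constant $C_2$ and $\varepsilon=C_2\theta Q_k$,
$$\max_{n\le k}|P_n-(Q_n-1)|\le\varepsilon,\qquad\max_i\sum_{l<k}\eta_l|E_{il}|\le\varepsilon,\qquad\max_{l<k}|P_{l+1}-P_l|\le\varepsilon.\tag{18}$$
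In particular, $P$ decreases by at most $2\varepsilon$ over any subinterval of $[0,k]$. We take $\theta$ small enough that $\varepsilon\le Q_k/4$.

**Movement of the neurons.** By (13) and (18), every neuron has $|U_i(n)^\perp|\le\varepsilon$ for $n\le k$. Since $v_l\ge c_1$ for $l<k$,
$$|U_i(k)|\le(\bar A+\bar B/c_1)\sum_{l<k}\eta_lv_l+\varepsilon.$$
This gives $\lambda_k\le C_1Q_k$.

A good neuron has $J_{il}=1$ for all $l<k$, so
$$U_i(k)^\top\mathbf e\ge Q_k-1-2\varepsilon.\tag{19}$$
For $m\ge4$ it follows that
$$\sqrt m\,W_i(k)^\top\mathbf e\ge\sqrt m+Q_k-1-2\varepsilon>\theta(\sqrt m+\varepsilon)\ge\theta\sqrt m\,|W_i(k)^\perp|.$$
Thus the second and third conditions in (15) hold at time $k$.

**Claim 2.** Every regular neuron satisfies $o_iU_i(k)^\top\mathbf e\ge-36\varepsilon$.

*Proof.* Let $x(n)=o_i\sqrt m\,W_i(n)^\top\mathbf e$ and $\bar x=|x(0)|/2+\varepsilon$. Regularity gives $\theta\sqrt m\,|W_i(n)^\perp|\le\bar x$ for $n\le k$. By (14), $J_{in}$ takes one fixed value while $x(n)>\bar x$, and one fixed value while $x(n)<-\bar x$.

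Consider a closed interval of length $4\varepsilon$ that is disjoint from $[-\bar x,\bar x]$. The process cannot pass from at or above its top to strictly below its bottom. Indeed, consider the stretch from the last time at or above the top to the first time below the bottom. By (18), the first step loses at most $\varepsilon$. The later steps have constant $J_{in}$ and together lose at most $2\varepsilon$. The errors contribute at most $\varepsilon$. The total loss is therefore at most $4\varepsilon$.

If $|x(0)|>16\varepsilon$, apply this to $[x(0)-4\varepsilon,x(0)]$. Otherwise $\bar x\le9\varepsilon$, and we apply it to $[-20\varepsilon,-16\varepsilon]$. In both cases $x(k)\ge x(0)-36\varepsilon$. ∎

Now let $\Psi:\mathbb R^3\to\mathbb R$ be 2-Lipschitz and nondecreasing in the direction $\mathbf e$. Suppose it has slope at least $c_\Psi$ along every ray $w+\mathbb R_+\mathbf e$ with $|w-2\mathbf e|\le1$. Use (19) for the good neurons, Claim 2 for the other regular neurons, and $|U_i(k)|\le C_1Q_k$ for the rest. This gives
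$$\frac1{\sqrt m}\sum_io_i\big[\Psi(W_i(k))-\Psi(W_i(0))\big]\ge c_\Psi\,p_0(Q_k-1)-C\theta Q_k.\tag{20}$$
The choice $\Psi(w)=\sigma(w^\top\mathbf e)$ yields
$$v_k\ge v_-+p_0(Q_k-1)-C\theta Q_k\ge(2c_1-C\theta)Q_k\ge c_1Q_k$$
for small $\theta$. All conditions in (15) therefore hold at time $k$. So on the event (17), no finite $k\le T$ equals $k_1$.

### C. Error bound

Apply (20) to $\Psi(w)=\mathbb E[Z\sigma(w_1Z+w_2+w_3)]$. This function is 2-Lipschitz, and
$$\partial_{w_1}\Psi=\mathbb E\big[Z^2\,\mathbb I\{w_1Z+w_2+w_3\ge0\}\big]\ge0.$$
On the rays in question, the slope is at least $\mathbb E[Z^2\mathbb I\{Z\ge2\}]>0$. Since $\|u_0\|_\infty\le C\ell$, for small $\theta$ we obtain
$$\big|\mathbb E_Z[Z\,u_k(Z,1,1)]\big|\ge c_3Q_k-C$$
with a constant $c_3\in(0,1]$. We also have $|\mathbb E_Zu_k(Z,1,1)|\le C\lambda_k\le CQ_k$.

The distance $\mathcal W_2$ dominates both the difference of the standard deviations and the difference of the means. Hence, for some $C_3\ge1$ independent of $L$,
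$$\mathcal W_2(\mu_k,\mu)\ge\max\{c_3Q_k-C_3,\ L-C_3Q_k\}.$$
Take the convex combination that puts weight $c_3/(4C_3)$ on the second term. For $L$ large enough,
$$\mathcal W_2(\mu_k,\mu)\ge1+\tfrac12c_3Q_k\ge Q_k^{c_3/2}.$$
By (16), $Q_k\ge\exp(\gamma c_1L^2\tau_k/2)$ when $\theta$ is small. The theorem follows with
$$c=\min\{c_3\gamma c_1L^2/4,\ \beta_0\theta/L^2\}.\qquad∎$$
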